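# A Short Existence Proof for Nearly-Optimal Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stahl (2015) proved that the Bellman equation of an imprecise decision maker has a solution when actions and states form compact metric spaces and the reward, transition density and choice rule satisfy continuity conditions. We give a shorter proof under the same assumptions. With the continuation value as the unknown, as in the theory of stochastic games, the problem is posed on a standard compact set, and only one limit has to be checked. For logistic choice with bounded rewards, transition densities and feasible sets of finite positive measure, the argument needs no compactness or continuity assumptions and works on any countably generated state space. We also shorten the construction that represents a behavioral rule of finite entropy as a logistic solution.

Keywords: dynamic programming, logistic choice, fixed points, behavioral rules

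JEL Classifications: C61, C62

## 1. Introduction.

A decision maker who errs, and who expects to err again, values an action by averaging over her future choices instead of maximizing over them. Stahl (2015) studies the resulting Bellman equation. It can have several solutions (Asadi and Littman, 2017), so the usual contraction argument is unavailable. Stahl's Theorem shows that a solution nevertheless exists on compact metric spaces, under Assumptions 1–3 below. His proof builds a compact convex set out of the range of the Bellman operator, and then shows separately that the operator is continuous.

In this paper we remove the need to build such a set. We solve for the value of a state, which lies in the unit ball of $L^\infty$. That ball is convex and weak\* compact whatever the rewards, transitions and choice rule may be, so only continuity has to be verified. This choice of space is borrowed from the theory of stochastic games (Nowak and Raghavan, 1992). Our contribution is to show that it gives Stahl's Theorem in full in a few lines (Theorem 1).

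The proof also shows that compactness and continuity are needed only to accommodate general choice rules. For the logistic rule they can be replaced by measurability conditions (Theorem 2). Finally, we simplify Stahl's second result, the logistic representation of behavioral rules with finite entropy (Theorem 3).

## 2. The Framework.

Let $A$ be the set of actions, $\Omega$ the set of states, and $\mathcal A(z)\subset A$ the set of actions feasible in state $z$. Write $x=(a,\omega)$ for a point of $X\equiv A\times\Omega$. A dynamic programming problem $(r,f,\beta)$ consists of a reward $r(x)$, a probability density $f(z|x)$ for the next state, and a discount factor $\beta\in[0,1)$. Densities refer to fixed σ-finite measures $dz$ on $\Omega$ and $db$ on $A$. Metric spaces carry their Borel σ-algebras.

Let $B_1$ be the set of measurable functions $X\to[-1,1]$, with the sup norm $\|\cdot\|$. Let $C_1$ be the set of continuous members of $B_1$.

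### 2.1 Imprecise Choice.

Given action values $u\in B_1$, the decision maker in state $z$ draws her action from a probability density $p(\cdot|z,u)$ on $\mathcal A(z)$. The rule may depend on a precision $\nu\ge0$, which is fixed and omitted from the notation. The leading example is the logistic rule

$$p(b|z,u)=\frac{e^{\nu u(b,z)}}{\int_{\mathcal A(z)}e^{\nu u(b',z)}\,db'}\,. \tag{1}$$

Action values $u$ determine state values $U(\cdot,u)$, and state values $v$ determine action values $Q(v)$:

$$U(z,u)\equiv\int_{\mathcal A(z)}u(b,z)\,p(b|z,u)\,db, \tag{2}$$

$$Q(v)(x)\equiv(1-\beta)\,r(x)+\beta\int_\Omega v(z)\,f(z|x)\,dz. \tag{3}$$

Stahl's Bellman operator is the composition¹

$$T(u)\equiv Q\big(U(\cdot,u)\big). \tag{4}$$

If $p$ is given by eq(1) and $T(u^*)=u^*$, then $p(\cdot|\cdot,u^*)$ is called a *logistic solution* of $(r,f,\beta)$.

> ¹ As in Stahl (2015), it is understood that $U(\cdot,u)$ is measurable, since otherwise $T$ is undefined.

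## 3. Existence of a Fixed Point.

We compose eqs(2–3) in the other order:

$$S(v)\equiv U\big(\cdot,Q(v)\big).$$

Then $T(Q(v))=Q(S(v))$, so $Q$ carries fixed points of $S$ to fixed points of $T$. When $A$ and $\Omega$ are finite, $|r|\le1$ and $p$ is continuous in $u$, the map $S$ takes the cube $[-1,1]^\Omega$ continuously into itself, and Brouwer's theorem applies. The general case uses the same cube with a suitable topology.

### 3.1 The Space of State Values.

Let $K$ be the set of measurable functions $\Omega\to[-1,1]$, two functions being identified if they agree almost everywhere. The identification does not affect $Q(v)$. Give $K$ the weak\* topology, in which $v_n\rightharpoonup v$ means

$$\int v_n\,g\,dz\to\int v\,g\,dz\quad\text{for every integrable } g.$$

Suppose the σ-algebra of $\Omega$ is countably generated, as it is for a compact metric space. Then $L^1(dz)$ is separable, $K$ is the unit ball of its dual, and two textbook facts apply (Aliprantis and Border, 2006, Theorems 6.21 and 6.30, Corollary 17.56).

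(i) *Banach–Alaoglu.* The convex set $K$ is compact and metrizable.

(ii) *Schauder–Tychonoff.* Every continuous map of $K$ into itself has a fixed point.

By (i), continuity can be checked on sequences.

### 3.2 Compact Metric Spaces.

Stahl's hypotheses are as follows.

**Assumption 1.** The spaces $A$ and $\Omega$ are compact and metric.

**Assumption 2.** The map $x\mapsto f(\cdot|x)$ is uniformly continuous from $X$ to $L^1(dz)$.

**Assumption 3.** The maps $u\mapsto p(\cdot|z,u)$, $z\in\Omega$, are equicontinuous from $B_1$ to $L^1(db)$.²

**Theorem 1** (Stahl, 2015). *Let Assumptions 1–3 hold, and let $r\in C_1$, $\beta\in[0,1)$ and $\nu\geq 0$. Then $T(u^*)=u^*$ for some $u^*\in C_1$. This $u^*$ lies in $Y$, the closed convex hull of $T(B_1)$.*

PROOF: Eqs(2–3) are averages, and $Q(v)$ inherits continuity from $r$ and $f$. Hence $Q(K)\subset C_1$ and $S(K)\subset K$.

Let $v_n\rightharpoonup v$ in $K$, and put $u_n=Q(v_n)$ and $u=Q(v)$. Let $x_n$ maximize $|u_n-u|$. Along any subsequence on which $x_n$ converges, say to $x$, Assumption 2 gives

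$$\|u_n-u\|\le\Big|\int(v_n-v)f(z|x)\,dz\Big|+2\int\big|f(z|x_n)-f(z|x)\big|\,dz\to0. \tag{5}$$

Since $X$ is compact, every subsequence contains such a subsequence, so $\|u_n-u\|\to0$. By Assumption 3, for each $z$,

$$|U(z,u_n)-U(z,u)|\le\|u_n-u\|+\int\big|p(b|z,u_n)-p(b|z,u)\big|\,db\to0. \tag{6}$$

Thus $S(v_n)\to S(v)$ pointwise, and $S(v_n)\rightharpoonup S(v)$ by dominated convergence. By (ii), $S$ has a fixed point $v^*$. Then $u^*=Q(v^*)$ satisfies $u^*=T(u^*)\in Y$. Q.E.D.

> ² Stahl also calls these rules "regular finitely-precise", but his proof uses only their equicontinuity. The $L^1$ distance is the one required by the estimate in his Lemma 2, where the absolute value should be read inside the integral. We need only continuity for each fixed $z$.

### 3.3 The Logistic Rule on Measurable Spaces.

Eq(5) was needed because a general choice rule is continuous only under uniform convergence of action values. For the logistic rule, pointwise convergence is enough.

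**Theorem 2.** *Let $A$ and $\Omega$ be measurable spaces with σ-finite measures $db$ and $dz$, and let the σ-algebra of $\Omega$ be countably generated. Suppose that $r\in B_1$, that the density $f$ is jointly measurable, that $\{(b,z):b\in\mathcal A(z)\}$ is measurable, and that each $\mathcal A(z)$ has finite positive measure. If $p$ is the logistic rule, then $T$ has a fixed point in $B_1$ for every $\beta\in[0,1)$ and $\nu\ge0$.*

PROOF: Fubini's theorem gives measurability in eqs(2–3), so $Q(K)\subset B_1$ and $S(K)\subset K$. Let $v_n\rightharpoonup v$. Each $f(\cdot|x)$ is integrable, so $u_n=Q(v_n)$ converges pointwise to $u=Q(v)$. By dominated convergence in the numerator and the denominator,

$$U(z,u_n)=\frac{\int_{\mathcal A(z)}u_n(b,z)\,e^{\nu u_n(b,z)}\,db}{\int_{\mathcal A(z)}e^{\nu u_n(b,z)}\,db}\to U(z,u)\quad\text{for each } z.$$

As before, $S(v_n)\rightharpoonup S(v)$. Hence $S$ has a fixed point $v^*$, and $Q(v^*)$ is a fixed point of $T$. Q.E.D.

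Theorem 2 allows, for example, states in $\mathbb R^d$ with nondegenerate Gaussian shocks, and rewards or transitions that jump at a threshold.

### 3.4 Brouwer's Theorem Suffices.

The proofs above are complete. To show how little they draw from fixed point theory, we recall the standard derivation of (ii) from (i) and Brouwer's theorem.

Let $S:K\to K$ be continuous. Fix an integrable function $h>0$ and sets $G_1,G_2,\dots$ that generate the σ-algebra of $\Omega$. The sets $G_1,\dots,G_n$ cut $\Omega$ into finitely many cells, and the members of $K$ that are constant on these cells form a finite-dimensional cube. Applying $S$ and then averaging over each non-null cell with weight $h$ maps this cube continuously into itself. Brouwer's theorem therefore gives $v_n\in K$ with

$$\int_D\big[v_n-S(v_n)\big]\,h\,dz=0\quad\text{for every union } D \text{ of these cells.} \tag{7}$$

By (i), a subsequence of $v_n$ converges to some $v\in K$. By continuity, eq(7) holds with $v$ in place of $v_n$ for every $D$ in the algebra generated by all the $G_k$. A finite signed measure that vanishes on a generating algebra is zero, so $v=S(v)$ almost everywhere.

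## 4. Behavioral Rules.

A *behavioral rule* $\rho$ assigns to each state a probability distribution over the feasible actions. Stahl's second result is that, given $f$ and $\beta$, every such rule is an exact or a logistic solution for some reward. In that form the claim follows by taking $r\equiv0$, which makes every rule exactly optimal (cf. Ng and Russell, 2000). Its substance is the logistic representation, which also becomes simpler in terms of state values: we can make them all zero.

Let $\rho$ have a density, and define its entropy by

$$H(\omega)\equiv-\int_{\mathcal A(\omega)}\rho(b|\omega)\ln\rho(b|\omega)\,db.$$

We suppose that $H$ is finite, which is automatic with finitely many actions. Stahl's construction uses the same integral and also takes it to be finite (his eq(15) and footnote 8). As in that construction, rewards may be unbounded, with the conventions $\ln0=-\infty$, $e^{-\infty}=0$ and $0\cdot(-\infty)=0$.

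**Theorem 3.** *Let $\rho$ have a density with finite entropy in every state, and put*

$$r_\rho(a,\omega)\equiv\ln\rho(a|\omega)+H(\omega). \tag{8}$$

*Then, for every $f$ and every $\beta\in[0,1)$, $\rho$ is a logistic solution of $(r_\rho,f,\beta)$ with precision $\nu=1/(1-\beta)$.*

PROOF: Put $u=(1-\beta)r_\rho$. Then $e^{\nu u(b,z)}=e^{H(z)}\rho(b|z)$, so eq(1) returns $\rho$. Hence $U(z,u)=(1-\beta)[-H(z)+H(z)]=0$ for all $z$, and $T(u)=Q(0)=u$. Q.E.D.

Stahl's reward contains a correction for the future that depends on $f$ and $\beta$. The reward in eq(8) depends on neither. The freedom to choose the state values is familiar from reward shaping (Ng, Harada and Russell, 1999) and from entropy-regularized inverse reinforcement learning (Cao, Cohen and Szpruch, 2021, Theorem 1).

## 5. Comparison with Earlier Proofs.

For finite models, existence results of this kind follow from Brouwer's theorem; see de Farias and Van Roy (2000), Perkins and Pendrith (2002), and, for average rewards, Lu et al. (2026). The only earlier proof we know at the generality of Theorem 1 is Stahl's, for which he acknowledges guidance from Max Stinchcombe.

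That proof has four steps before Schauder's theorem is applied. It shows that the range of $T$ is equicontinuous, shows that $T$ is continuous in the sup norm, forms the closed convex hull of the range, and proves the hull compact by the Arzelà–Ascoli theorem. Our proof has one step, the continuity of $S$, and cites Banach–Alaoglu and dominated convergence instead of Arzelà–Ascoli. The triangle inequalities in eqs(5–6) have counterparts in Stahl's two lemmas. Here, however, they are applied to a single sequence, and no modulus of continuity uniform in $u$ or in $z$ is required. For the logistic rule both inequalities disappear.

The method closest to ours is that of Nowak and Raghavan (1992); see He and Sun (2017) for an account and extensions. In a stochastic game, a continuation value determines a set of one-shot equilibrium payoffs. Those arguments therefore require measurable selections, convexification and a fixed point theorem for correspondences. In Stahl's model a continuation value determines a single payoff in each state, so none of these is needed, and we use no result from that literature.

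## 6. Conclusion.

Solving for state values reduces Stahl's existence theorem, under his own assumptions, to one passage to the limit. For logistic choice, the same argument works under the measurability and boundedness conditions of Theorem 2. Setting the state values to zero rationalizes any behavioral rule of finite entropy by a single reward, whatever the transitions and the discount factor.
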